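# The worst-case accuracy of negative-label estimators in text classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Naive Bayes estimators that Chen et al. construct from negative labels have small variance, but their bias survives unlimited training data. We determine what this bias can cost in accuracy. Suppose there are $k$ equally likely classes, and let $a$ be the accuracy attainable from a single word. On documents of Poisson length with any mean $m\ge1$, and in the limit of long documents, the accuracy is at least $\max\{1/k,\,e^{-C/a^2}\}$. The constant $C$ does not depend on $k$, $m$ or the vocabulary. The bound is sharp up to $C$: for every large $k$ there is a model in which one word gives accuracy at least $c/\sqrt{\log k}$, while long documents give accuracy $1/k$. Both results also hold for the sum rule, which averages the posterior probabilities of independent experts.

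## 1 Introduction

An annotator who cannot tell whether an article is mathematics or physics can still report that it is not about cooking. Chen et al. [1] turn such cheap negative labels into three Naive Bayes estimators, $\hat\theta^{L_1}$, $\hat\theta^{L_2}$ and $\hat\theta^*$. In each of them a training document contributes to many classes, so every estimated class is pulled toward the corpus average. This reduces variance and improves accuracy in their small-sample experiments. It also leaves a bias that more data does not remove.

The bias looks harmless. With balanced classes it preserves the ranking of the classes on every word, so the limiting classifier is Bayes optimal on one-word documents. However, it changes how the evidence from different words is combined. We therefore ask:

> If the classifier has accuracy $a$ after reading one word, how accurate must it be after reading the whole document?

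We show that the answer is $\exp(-\Theta(1/a^2))$ as $a\to0$. Reading more words can make the classifier exponentially worse, even when the model is correct and the training set is infinite. On the other hand, no choice of vocabulary, number of classes or mean document length can push the accuracy to zero while $a$ stays fixed.

Section 2 reviews earlier work. Section 3 defines the model and identifies the limiting classifiers. Section 4 proves the guarantee and its sharpness. Section 5 gives examples showing the role of the assumptions, and Section 6 lists remaining questions.

## 2 Related work

Chen et al. [1] estimate the bias and variance of their estimators, and [2] does the same for a closely related estimator. Both papers study accuracy experimentally. Negative labels are also called complementary labels, and Ishida et al. [3, 4] use them to construct unbiased risk estimators. Our subject is the uncorrected classifier.

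In the limit, the estimators of [1] perform Jelinek–Mercer smoothing, whose word scores are familiar in information retrieval [5]. As the smoothing becomes heavy, the classifier tends to the sum rule of Kittler et al. [6], who obtain that rule as an approximation to the Bayes-optimal product rule.

Regarding each word as an expert turns our question into one about juries. The multiclass jury theorem of List and Goodin [7] assumes that the true class is the most likely vote; see [8] for quantitative bounds on majority voting. Mattei and Garreau [9] show, under regularity conditions, that an ensemble eventually improves if its limiting prediction is correct and deteriorates otherwise. It is known that pooled Bayesian opinions can be wrong [10]. For a binary state with an unknown prior, many experts give essentially no improvement in worst-case regret over a constant forecast [11]. These results do not say how often the limiting prediction of the sum rule must be correct. We know of no earlier guarantee that is positive for every $a>0$ and independent of the number of classes.

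Our proof uses three classical ideas: the monotone coupling of Poisson variables, cyclic monotonicity of gradients of convex functions [12], and inequalities of Nash type [13]. The inequalities we need are proved below.

## 3 Formulation

### 3.1 General setting

There are $k\ge2$ equally likely classes and $v$ words. A document of class $i$ consists of independent words drawn from the probability vector $\theta_i=(\theta_{i1},\dots,\theta_{iv})$. We represent it by its count vector $x$. After deleting unused words, put
$$
\mu_j=\sum_i\theta_{ij},\qquad p_i(j)=\theta_{ij}/\mu_j .
$$
Thus $p_i(j)$ is the posterior probability of class $i$ given word $j$. For a function $F$ on words, write $\int F=\sum_j\mu_jF(j)$ and $\|F\|^2=\int F^2$. Then
$$
\sum_i p_i=1,\qquad \int p_i=1,\qquad \int 1=k. \tag{3.1}
$$
The Bayes accuracy from one word is
$$
a=\frac1k\int\max_i p_i .
$$

Fix $R\ge1$. Call $\phi\in C^1[0,1]$ *$R$-admissible* if $\phi(0)=0$ and $1/R\le\phi'\le1$. We study the rule
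$$
\operatorname{label}(x)=\operatorname*{argmax}_l\ \sum_jx_j\,\phi(p_l(j)), \tag{3.2}
$$
with ties going to the smallest index. The sum rule is the case $\phi(p)=p$.

Let $\mathrm{acc}_n$ be the accuracy of (3.2) on documents of exactly $n$ words, so that $\mathrm{acc}_1=a$. Define
$$
\mathrm{Acc}(m)=\sum_{n\ge0}e^{-m}\frac{m^n}{n!}\,\mathrm{acc}_n,
\qquad
\mathrm{Acc}(\infty)=\lim_{n\to\infty}\mathrm{acc}_n .
$$
This limit exists. The per-word score difference between the true class and a rival is either almost surely zero, or has nonzero mean, or has mean zero and positive variance. The tie rule, the law of large numbers and the multivariate central limit theorem handle the three kinds of rival. It follows that $\mathrm{Acc}(m)\to\mathrm{Acc}(\infty)$ as $m\to\infty$.

### 3.2 Naive Bayes with negative labels

Suppose the training documents are i.i.d., with lengths that are independent of the class and have finite positive mean. With probability $\eta$, a document receives its true label, encoded by an indicator vector $y$. Otherwise it receives one negative label, encoded by $z$ and uniform among the wrong classes. The unused vector is zero. Given the class, the labeling is independent of the document.

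The estimators of [1] have the form $\hat\theta_{ij}\propto\sum_xw_i(x)x_j$, normalized over $j$, with weights
$$
w_i^{L_1}=\frac{1-z_i}{k-1}\ \ (\eta=0),\qquad
w_i^{L_2}=y_i-z_i+t,\qquad
w_i^*=2y_i+t-1\ \ (\eta=1).
$$
Here $t>1$ is a parameter. We consider $L_1$ with negative labels only and $k\ge3$.

**Theorem 1.** *As the training set grows, the three estimators have the following properties.*

1. *Each converges almost surely to $\tilde\theta_{ij}=(\mu_j+s\theta_{ij})/(k+s)$, where respectively*
$$
s=\frac1{k-2},\qquad
s=\frac{\eta(k-1)+1-\eta}{t(k-1)-(1-\eta)}\le\frac1{t-1},\qquad
s=\frac2{t-1}.
$$
2. *The Naive Bayes classifier with parameters $\tilde\theta$ is (3.2) with the $(1+s)$-admissible function $\phi(p)=s^{-1}\log(1+sp)$.*

Appendix A contains the calculation. For $t=2$, the value used in [1], all three classifiers are $3$-admissible, so the constants below are absolute.

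## 4 Main result

### 4.1 A guarantee independent of the number of classes

**Theorem 2.** *For every model, every $R$-admissible $\phi$ and every $m\in[1,\infty]$:*

1. $\mathrm{Acc}(m)\ge1/k$.
2. $\mathrm{Acc}(m)\ge\exp(-C/a^2)$, *where $C$ depends only on $R$.*

The proof draws one document from each class in a coupled way. Moving from a class to the label assigned to its document always leads to a correctly classified document. We then bound how many classes can lead to the same one.

**Proof.** It suffices to treat finite $m$.

**Part 1.** Give $\Omega=\{1,\dots,v\}\times[0,1]$ the measure $\nu=\mu\otimes dh$. Let $\Pi$ be a Poisson process of intensity $m\nu$, and write $\hat\nu=\Pi/m$. Put
$$
D_i=\{(j,h):h\le p_i(j)\}.
$$
The points of $\Pi$ in $D_i$ have independent Poisson word counts with means $m\theta_{ij}$. They therefore form a document of class $i$ with Poisson length. Let $\sigma(i)$ be the label assigned to it. Then
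$$
k\,\mathrm{Acc}(m)=\mathbb E\,\#\{i:\sigma(i)=i\}. \tag{4.1}
$$

Define
$$
f_i(j,h)=\big(\phi(p_i(j))-\phi(h)\big)_+,\qquad
V_i=\int_\Omega f_i\,d\hat\nu,\qquad
Q(i,l)=\int_{D_i}\phi(p_l)\,d\hat\nu .
$$
The label $\sigma(i)$ maximizes $Q(i,\cdot)$. On $D_i$ we have $f_l-f_i\ge\phi(p_l)-\phi(p_i)$, and outside $D_i$ we have $f_i=0$. Hence
$$
V_l-V_i\ \ge\ Q(i,l)-Q(i,i)+\int_{\Omega\setminus D_i}f_l\,d\hat\nu. \tag{4.2}
$$
If $l=\sigma(i)\ne i$, then $V_l\ge V_i$. Equality forces a tie in the scores, and therefore $l<i$. So $\sigma$ has no cycles other than fixed points, and every orbit ends at a fixed point. By (4.1), this proves the first assertion.

**Part 2.** By (3.1), the matrix $A(i,l)=\int p_ip_l$ is stochastic. So is
$$
G=\sum_{n\ge0}2^{-n-1}A^n=\tfrac12I+\tfrac12AG .
$$
We will bound from below the entry of $G$ joining the end of an orbit to its start.

*Step 1: two deterministic inequalities.* For distinct classes $i_0,\dots,i_N$, put $M_{-1}=0$ and
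$$
q_n=p_{i_n},\qquad M_n=\max_{r\le n}q_r,\qquad \Delta_n=M_n-M_{n-1},
$$
$$
e_n=\|\Delta_n\|^2,\qquad W_n=\sum_{r\le n}e_r,\qquad
\gamma_n=\|\min(q_n,M_{n-1})\|^2,
$$
$$
\beta_n=\|q_n\|^2,\qquad
\beta_n(\rho)=\int q_n^2\,\mathbf 1\{q_n>\rho\}.
$$
Note that $e_n\le\beta_n\le1$ and $W_0=\beta_0$. Since $M_r=q_r$ wherever $\Delta_r>0$, telescoping gives the pointwise bound
$$
M_n^{3/2}\le\tfrac32\sum_{r\le n}\Delta_r\sqrt{q_r}. \tag{4.3}
$$
The classes are distinct, so $\sum_rq_r\le1$, and Cauchy–Schwarz gives $M_n^3\le\frac94\sum_{r\le n}\Delta_r^2$. For every $\rho>0$ we also have
$$
\sum_{r\le n}q_r^2\mathbf 1\{q_r>\rho\}\le M_n\mathbf 1\{M_n>\rho\}\le M_n^3/\rho^2 .
$$
Integrating yields the first inequality:
$$
\sum_{r\le n}\beta_r(\rho)\le\frac{9W_n}{4\rho^2}. \tag{4.4}
$$

For the second, suppose that $\gamma_1,\dots,\gamma_N>0$. Put $g_n=G(i_n,i_0)$ and $U_n=\sum_{r\le n}e_r/g_r$. The equation for $G$ gives
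$$
g_0\ge\tfrac12,\qquad 2g_n\ge\sum_{r<n}A(i_n,i_r)g_r .
$$
By (4.3) and two applications of Cauchy–Schwarz,
$$
\gamma_n\le\int\sqrt{q_n}\,M_{n-1}^{3/2}
\le\tfrac32\sum_{r<n}\sqrt{e_rA(i_n,i_r)}
\le\tfrac32\sqrt{2U_{n-1}g_n}.
$$
Inductively, $g_n>0$ and $1/g_n\le9U_{n-1}/(2\gamma_n^2)$. Since $U_0\le2$ and $U_n=U_{n-1}+e_n/g_n$, we obtain, for $N\ge1$,
$$
\frac1{G(i_N,i_0)}\le\frac9{\gamma_N^2}\prod_{n=1}^{N-1}\Big(1+\frac{9e_n}{2\gamma_n^2}\Big). \tag{4.5}
$$

*Step 2: a condition that controls the product.* Set $K=24R$ and $C_0=6000R$. Let $0<b\le b_0$, where $b_0\le1/C_0$ is sufficiently small in terms of $R$, and set $\rho=1/\log(1/b)$. Suppose that $\beta_0\ge b$ and that, for $1\le n\le N$,
$$
W_n\le K\big(\beta_n+b^{-0.1}\beta_n(\rho)\big),
\qquad
\int q_nM_{n-1}\ge b^2. \tag{4.6}
$$
We claim that
$$
N+1<b^{-4},\qquad G(i_N,i_0)\ge\exp(-289K^2/b). \tag{4.7}
$$

The case $N=0$ is immediate, so let $N\ge1$. The first condition in (4.6) also holds at $n=0$. For all $n$ it gives
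$$
b\le W_n\le2Kb^{-0.1},\qquad \beta_n\ge2\rho',\qquad\text{where }\rho'=b^{1.1}/(4K).
$$
Thus $\beta_n(\rho')\ge\beta_n-\rho'\ge\rho'$. Applying (4.4) with $\rho'$ gives $N+1=O_R(b^{-3.4})<b^{-4}$.

Next, $q_nM_{n-1}=\min(q_n,M_{n-1})\,M_n$ and $\|M_n\|^2\le n+1$. The second condition in (4.6) and Cauchy–Schwarz therefore give $\gamma_n\ge b^8$. In particular, every factor in (4.5), including $9/\gamma_N^2$, is at most $b^{-17}$.

Call $n\ge1$ *regular* if $\beta_n\ge W_n/(2K)$ and $e_n\le\beta_n/4$. We count the other indices for which $W_n$ lies in a given interval $[w,2w)$.

- If $\beta_n<W_n/(2K)$, then (4.6) gives $\beta_n(\rho)\ge b^{0.1}w/(2K)$. Applying (4.4) at the last such index shows that there are at most $9Kb^{-0.1}\rho^{-2}$ of them.
- Every remaining irregular index has $e_n>w/(8K)$. There are at most $16K$ of these.

The range of $W_n$ is covered by $O_R(\log(1/b))$ such intervals. Hence there are at most $b^{-1/2}$ irregular indices.

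At a regular index, the identity $\min(q_n,M_{n-1})=q_n-\Delta_n$ gives
$$
\gamma_n\ge(\sqrt{\beta_n}-\sqrt{e_n})^2\ge\beta_n/4\ge W_n/(8K).
$$
Its factor in (4.5) is therefore at most
$$
\exp\big(288K^2e_n/W_n^2\big)\le
\exp\big(288K^2(W_{n-1}^{-1}-W_n^{-1})\big).
$$
These exponents are nonnegative and telescope. Consequently
$$
\log\frac1{G(i_N,i_0)}
\le\frac{288K^2}b+17(b^{-1/2}+1)\log\frac1b
\le\frac{289K^2}b ,
$$
which proves (4.7).

*Step 3: the random orbit satisfies the condition.* Suppose $m\ge C_0/b$, and fix $i_0$ with $\|p_{i_0}\|^2\ge b$. Follow the orbit $i_{n+1}=\sigma(i_n)$. Stop at the first $N$ for which $\sigma(i_N)=i_N$ or $N=\lceil b^{-4}\rceil$. The visited classes are distinct by Part 1. We show that (4.6) holds with probability at least $1/2$.

Let $T_n=D_{i_0}\cup\dots\cup D_{i_n}$ and $T_{-1}=\varnothing$. The event that the orbit begins with a prescribed sequence $i_0,\dots,i_n$ depends only on $\Pi$ inside the corresponding set $T_{n-1}$. So, given what has been revealed before step $n$, the points in $T_n\setminus T_{n-1}$ still form a Poisson process of intensity $m\nu$. For bounded $F$, it follows that
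$$
Z_n(F)=\exp\Big(m\int_{T_n}F\,d\hat\nu-m\int_{T_n}(e^F-1)\,d\nu\Big),
$$
held constant after $N$, is a martingale starting from $Z_{-1}=1$. This remains true if the restriction of $F$ to $T_n\setminus T_{n-1}$ is chosen according to $i_n$.

By (4.2) and $\phi'\ge1/R$, respectively,
$$
V_{i_n}\ge\sum_{r\le n}\int_{T_r\setminus T_{r-1}}f_{i_r}\,d\hat\nu,
\qquad
\int_{T_r\setminus T_{r-1}}f_{i_r}\,d\nu\ge\frac{e_r}{2R}.
$$
Take $F=-f_{i_r}$ on $T_r\setminus T_{r-1}$. Since $1-e^{-f}\ge f/2$ on $[0,1]$, we have $Z_n(F)\ge\exp\big(mW_n/(4R)-mV_{i_n}\big)$. By the maximal inequality, $\max_nZ_n(F)\le8$ with probability at least $7/8$. On this event,
$$
V_{i_n}\ge\frac{W_n}{4R}-\frac3m\ge\frac{W_n}{8R}\ge\frac b{8R}
\qquad(0\le n\le N). \tag{4.8}
$$

We also need an upper tail bound for all classes at once, without any dependence on $k$. Let $F_1,\dots,F_k$ be deterministic functions on $\Omega$ with $0\le F_l\le\min(p_l,u)$, where
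$$
(u,\lambda)=(\rho,1)\quad\text{or}\quad(u,\lambda)=\big(1,\tfrac1{10}\log(1/b)\big).
$$
Put $Z_n^l=Z_n(\lambda F_l/u)$ and
$$
J_n^l=m\int_{T_n}(e^{\lambda F_l/u}-1)\,d\nu
\le\frac{m(e^\lambda-1)}u\int_{T_n}F_l\,d\nu .
$$
Let $\tau$ be the first time at which some $Z_n^l$ exceeds $m^9$, or $N$ if there is none. Since $\mathbb EZ_\tau^l=1$ and $Z_\tau^l\ge1-J_\tau^l$,
$$
\sum_l\mathbb E(Z_\tau^l-1)_+
=\sum_l\mathbb E(1-Z_\tau^l)_+
\le\mathbb E\sum_lJ_\tau^l
\le3mb^{-6}\le3m^7 .
$$
Here we used $\sum_lF_l\le1$, $e^\lambda/u\le b^{-2}$ and $\nu(T_N)\le N+1\le3b^{-4}$. So the threshold $m^9$ is crossed with probability at most $3m^7/(m^9-1)\le1/8$. If it is not crossed, then for all $l$ and all $n\le N$,
$$
\int_{T_n}F_l\,d\hat\nu
\le e^\lambda\int_{T_n}F_l\,d\nu+\frac{9u\log m}{\lambda m}
\le e^\lambda\int_{T_n}F_l\,d\nu+\frac b{32R}. \tag{4.9}
$$
The last inequality uses $(\log m)/m\le2b\log(1/b)/C_0$.

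Apply (4.9) to three families. Use the first choice of $(u,\lambda)$ for $F_l=f_l\mathbf 1\{p_l\le\rho\}$. Use the second for $F_l=f_l\mathbf 1\{p_l>\rho\}$ and for $F_l=p_l$. With probability at least $1/2$, all three bounds hold together with (4.8).

The function $f_{i_n}$ is supported in $T_n$, and $\int_0^1f_l(j,h)\,dh\le p_l(j)^2/2$. The first two bounds therefore give
$$
V_{i_n}\le\tfrac32\big(\beta_n+b^{-0.1}\beta_n(\rho)\big)+\frac b{16R}.
$$
By (4.8), the last term is at most $V_{i_n}/2$, and $W_n\le8RV_{i_n}$. This proves the first condition in (4.6). The third bound gives
$$
\frac b{8R}\le V_{i_{n-1}}\le Q(i_{n-1},i_{n-1})\le Q(i_{n-1},i_n)
\le\int_{T_{n-1}}q_n\,d\hat\nu
\le b^{-0.1}\int q_nM_{n-1}+\frac b{32R}.
$$
For small $b_0$, this proves the second condition.

On this event (4.7) holds. In particular $N<\lceil b^{-4}\rceil$, so $i_N$ is the fixed point at the end of the orbit.

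*Step 4: counting fixed points.* Take $b=b_0a^2$. If $1\le m<C_0/b$, one-word documents alone give
$$
\mathrm{Acc}(m)\ge me^{-m}a\ge ae^{-C_0/b}.
$$
Now let $m\ge C_0/b$. By Jensen's inequality,
$$
\frac1k\sum_i\|p_i\|^2\ge\frac1k\int(\max_ip_i)^2\ge a^2 .
$$
Since $\|p_i\|^2\le1$, at least $ka^2/2$ classes have $\|p_i\|^2\ge a^2/2\ge b$. Let $\sigma^\infty(i)$ denote the end of the orbit of $i$. The rows of $G$ sum to one, so
$$
\#\{l:\sigma(l)=l\}=\sum_{l:\sigma(l)=l}\ \sum_iG(l,i)\ge\sum_iG(\sigma^\infty(i),i).
$$
Taking expectations and using (4.1) and Step 3, we obtain
$$
\mathrm{Acc}(m)\ge\frac{a^2}4\exp(-289K^2/b).
$$
In both ranges of $m$, the bound is at least $\exp(-C/a^2)$ for a constant $C=C(R)$. ∎

### 4.2 A model that attains the guarantee

**Theorem 3.** *For every $R$ there are $c>0$ and $k_0$ such that, for every $k\ge k_0$, some model with $k$ distinct vectors $\theta_i$ and $O(k)$ words has the following properties.*

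1. $a\ge c/\sqrt{\log k}$.
2. $\mathrm{Acc}(\infty)=1/k$ *for every $R$-admissible $\phi$.*

**Proof.** We arrange the classes in a tree so that every class loses to its parent. We may assume that $R$ is an integer. Set
$$
H=192R\lceil\log_2k\rceil,\qquad
\varepsilon=96R/H^2,\qquad
\kappa=(512RH)^{-1/2},
$$
and take $k$ large enough that $k>24H^3$.

Consider the infinite rooted tree in which a node has two children if its depth is a multiple of $H$, and one child otherwise. There are at least $k$ nodes at depth $H\lceil\log_2k\rceil=1/(2\varepsilon)$. Keep $\lceil k/2\rceil$ nodes of smallest depth as *tree classes*. Attach the other $\lfloor k/2\rfloor$ classes, called *pendant classes*, to distinct tree classes.

Create one word for each class. Extend the tree upward from the root by a path of $H$ extra nodes, and create a word for each of these too. The extra nodes are not classes. Let
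$$
\psi(r)=\min(r,H-r)/H^2\qquad(0\le r\le H).
$$
Then $\sum_r\psi(r)=1/4$, and hence $\sum_r\psi(r)^2\ge1/(16H)$.

For a tree class $i$ of depth $d$, let $u_1=i,u_2,\dots,u_H$ be the successive nodes on the path upward from $i$. Define
$$
\xi_i(u_r)=(1-\varepsilon d)\,\psi(r),
$$
and let $\xi_i$ vanish on other words. Note that $1-\varepsilon d\in[1/2,1]$. For a pendant class $i'$ attached to $i$, define
$$
\xi_{i'}=\tfrac12\xi_i+\kappa\,\mathbf 1_{\{\text{word }i'\}} .
$$
A node has at most two descendants among the tree classes at each distance below $H$. So $\sum_i\xi_i(j)\le\max(3/4,\kappa)\le1$ for every word $j$. On these $k+H$ words, put
$$
p_i(j)=\xi_i(j)+\frac1k\Big(1-\sum_l\xi_l(j)\Big),
\qquad \theta_{ij}=p_i(j)/4 .
$$
Then $\mu_j=1/4$, and $p_i(j)$ is indeed the posterior. Each class has so far received probability at most $\frac14(1+(k+H)/k)\le3/4$. Assign the remainder to one common word $0$. It has $\mu_0\ge k/4$, so $p_i(0)\le4/k$.

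The vectors $\theta_i$ are distinct. A pendant class is identified by its own word, and a tree class is the deepest node in the support of its $\xi_i$.

**Part 1.** The words of the pendant classes give
$$
a\ge\frac{\lfloor k/2\rfloor}k\cdot\frac\kappa4\ge\frac\kappa{12}\ge\frac c{\sqrt{\log k}}.
$$

**Part 2.** The mean score of class $l$ on a word from class $i$ is $\bar Q(i,l)=\int p_i\phi(p_l)$. For $j\ne0$ we have $0\le p_i\phi(p_l)-\xi_i\phi(\xi_l)\le(p_i+p_l)/k$. The word $0$ contributes at most $4/k$. Therefore
$$
0\le\bar Q(i,l)-\frac14\sum_{j\ne0}\xi_i(j)\phi(\xi_l(j))\le\frac6k. \tag{4.10}
$$
We claim that, whenever $l$ is the parent of a class $i$ other than the root,
$$
\sum_{j\ne0}\xi_i(j)\big[\phi(\xi_l(j))-\phi(\xi_i(j))\big]\ge H^{-3}. \tag{4.11}
$$

If $i$ is pendant, the left side is at least
$$
\frac1{4R}\sum_j\xi_l(j)^2-\kappa^2\ge\frac1{256RH}-\kappa^2=\kappa^2\ge H^{-3}.
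$$

If $i$ is a tree class of depth $d\ge1$, write $\alpha=1-\varepsilon d$. On the word $u_r$, the functions $\xi_i$ and $\xi_l$ take the values
$$
\omega_r=\alpha\psi(r),\qquad \omega_r'=(\alpha+\varepsilon)\psi(r-1).
$$
These satisfy $|\omega_r'-\omega_r|\le H^{-2}+\varepsilon/(2H)\le2H^{-2}$. Put $\Phi(p)=\int_0^ph\phi'(h)\,dh$. For $\omega,\omega'\in[0,1]$,
$$
\omega[\phi(\omega')-\phi(\omega)]
=\Phi(\omega')-\Phi(\omega)-\int_\omega^{\omega'}(h-\omega)\phi'(h)\,dh
\ge\Phi(\omega')-\Phi(\omega)-\tfrac12(\omega'-\omega)^2 .
$$
Since $\psi(0)=\psi(H)=0$, shifting the index gives
$$
\sum_{r=1}^H[\Phi(\omega_r')-\Phi(\omega_r)]
\ge\frac{(\alpha+\varepsilon)^2-\alpha^2}{2R}\sum_r\psi(r)^2
\ge\frac\varepsilon{32RH}=3H^{-3}.
$$
The quadratic terms sum to at most $2H^{-3}$. This proves (4.11).

By (4.10), (4.11) and $k>24H^3$, every class $i$ other than the root has a parent $l$ with $\bar Q(i,l)>\bar Q(i,i)$. By the law of large numbers, long documents of class $i$ are misclassified with probability tending to one. Thus $\mathrm{Acc}(\infty)\le1/k$, and Theorem 2 gives equality. ∎

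In this model, Naive Bayes with the true parameters has accuracy tending to one, because the $\theta_i$ are distinct. The entire loss is caused by the bias.

Taking $k=\lfloor e^{c^2/\alpha^2}\rfloor$ in Theorem 3 and combining it with Theorem 2 answers our question. For each fixed admissible $\phi$,
$$
\inf\big\{\mathrm{Acc}(m):\ \text{models with }a\ge\alpha,\ \ 1\le m\le\infty\big\}
=\exp\big(-\Theta(\alpha^{-2})\big)\qquad(\alpha\to0).
$$
Both theorems are uniform over $R$-admissible functions. The same formula therefore holds for each classifier of Theorem 1 with fixed $t$, even when $s$ varies with $k$.

## 5 Examples

The following examples are exact calculations.

**Three classes can already fail.** Take two words, and let the first have probabilities $0.8$, $0.9$ and $0.1$ in the three classes. For $t=2$, the corresponding limits of $\hat\theta^*$ are $0.68$, $0.72$ and $0.40$. Long documents from the first class are assigned to the second.

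**An offset repairs the long-document limit.** Inequality (4.2) also holds with $\nu$ in place of $\hat\nu$. With $B_l=\int\Phi(p_l)$, it gives
$$
\bar Q(i,i)-B_i\ \ge\ \bar Q(i,l)-B_l+\frac{\|(p_l-p_i)_+\|^2}{2R}.
$$
The last term is positive when $\theta_l\ne\theta_i$. So, for distinct classes, subtracting $nB_l$ from the score of class $l$ on an $n$-word document makes the accuracy tend to one. This is the classical construction of a proper scoring rule [14].

**Hard votes have no such guarantee.** Fix $\alpha\in[1/4,1/2)$ and choose
$$
\alpha<r_1<r_1'<r_2<\dots<r_{k-1}'<r_k<1/2 .
$$
Class $i$ emits word $i$ with probability $r_i$. If $i<k$, it also emits word $i+1$ with probability $r_i'$. All remaining probability goes to a common word. Then $a\ge\alpha$.

Now let each word vote for its most likely class. Word $i$ votes for class $i$, and the common word votes for class $k$. On long documents every class $i<k$ loses to $i+1$, so plurality voting has limiting accuracy $1/k$. By Theorem 2, averaging the posteriors in the same models keeps the accuracy above an absolute constant.

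**Balanced priors cannot be replaced by arbitrary priors.** For priors $\pi_i$ and $\bar\theta=\sum_i\pi_i\theta_i$, the calculation in Appendix A shows that $\hat\theta_i^*$ converges to
$$
\tilde\theta_i=\bar\theta+\frac{s\pi_i}{1+s\pi_i}(\theta_i-\bar\theta).
$$
Take $\pi=(1-2\epsilon,\epsilon,\epsilon)$ and $\delta=1/(2+2s)$. Use two words, with first-word probabilities
$$
\frac12+\frac{s\epsilon\delta}{1+s\epsilon},\qquad
\frac12+\delta,\qquad
\frac12-\delta-\frac{(1-2\epsilon)s\delta}{1+s\epsilon}.
$$
Then $\bar\theta=(1/2,1/2)$ and $\tilde\theta_2=\theta_1\ne\tilde\theta_1$. Long documents from class 1 are therefore misclassified. The one-word Bayes accuracy is at least $1-2\epsilon$, while the limiting accuracy is at most $2\epsilon$.

## 6 Conclusion

For balanced classes, we have shown that one-word accuracy $a$ guarantees document accuracy $\exp(-\Theta(1/a^2))$, and no more. This holds for the limiting negative-label classifiers of Section 3.2 and for the sum rule. Three questions remain.

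1. Theorem 2 covers Poisson lengths of mean at least one, mixtures of these, and the limit of long fixed lengths. It does not cover every finite fixed length, because the coupling uses independent word counts. Do its bounds hold for every $\mathrm{acc}_n$ with $n\ge1$?
2. When $\hat\theta^{L_1}$ also uses a fixed proportion of true labels, its parameter $s$ grows with $k$. The bound $1/k$ still applies, but our second bound is no longer independent of $k$. What is the sharp joint dependence on $a$ and $s$?
3. Our constants are large, and the worst-case model is specially constructed. Which measurable properties of a corpus ensure that longer documents improve the accuracy?

## Appendix A. Proof of Theorem 1

1. Let $w_+$ be the mean of $w_i$ on documents of class $i$, and let $w_-$ be its mean on documents of any other class. For $\hat\theta^{L_1}$, $\hat\theta^{L_2}$ and $\hat\theta^*$, the pairs $(w_+,w_-)$ are respectively
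$$
\Big(\frac1{k-1},\ \frac{k-2}{(k-1)^2}\Big),\qquad
\Big(t+\eta,\ t-\frac{1-\eta}{k-1}\Big),\qquad
(t+1,\ t-1).
$$
Given the class, the weights are independent of the document. Hence $\mathbb E[w_i(x)x_j]$ is proportional to $w_-\mu_j+(w_+-w_-)\theta_{ij}$. The strong law of large numbers and normalization over $j$ give the stated limit, with $s=(w_+-w_-)/w_-$.

2. We have
$$
\log\tilde\theta_{ij}=\log\frac{\mu_j}{k+s}+\log\big(1+sp_i(j)\big).
$$
Neither the first term nor the class prior depends on $i$, so the classifier is (3.2). Finally, $\phi'(p)=1/(1+sp)$ lies in $[1/(1+s),1]$. ∎
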